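# Worst-Case Switching Bounds for Sensor Activation at Correlated Equilibrium: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine how often the sensors of a network must switch between sleep and active mode for their time-averaged behavior to be an approximate correlated equilibrium. Consider $L$ sensors with arbitrary bounded utilities and a regret tolerance $\delta$, and let $m=\min\{L,\delta^{-2}\}$ be large. In the worst case over games, and up to factors polylogarithmic in $L/\delta$, the busiest sensor needs $m$ switches while the average sensor needs only $\sqrt m$. The lower bounds hold for every activation rule, even a centralized one that knows the game. The matching schedules are shown to exist by repeatedly folding a sample of joint actions with entropy-controlled couplings. For adaptive filters with constant step size $\varepsilon$, we deduce that in some networks of order $1/\varepsilon$ sensors, a mean square regret of order $\varepsilon$ forces a sensor to switch in an inverse polylogarithmic fraction of all decision periods.

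***Index Terms*—** Adaptive filter, correlated equilibrium, lower bound, regret matching, sensor activation, switching cost, transportation inequality.

## I. INTRODUCTION

A battery-powered sensor should sleep unless its measurements justify the energy they cost, and whether they do depends on which other sensors are awake. Krishnamurthy, Maskery and Yin [1] model this decision as a game. They equip each sensor with a constant step size version of regret matching [2], and analyze how the empirical distribution of joint actions tracks the set of correlated equilibria.

An empirical distribution is produced by time sharing, so sensors must keep changing mode unless the equilibrium is deterministic. These changes have a cost, since sensor components must warm up [1, Table IV]. This paper asks how far their number could be reduced by *any* improvement of the activation rule. There are two natural measures. The count at the busiest sensor says how soon switching drains the first battery, and the average count gives the total switching energy.

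We establish the following results, where $m=\min\{L,\delta^{-2}\}$ is large and polylogarithmic factors are suppressed.

- There are games in which regret $\delta$ requires $m$ switches from some sensor, and games in which it requires $\sqrt m$ switches per sensor on average (Theorem 3.1).
- Every game has one schedule that meets both bounds. More generally, the worst-case load on the $r$ busiest sensors is $\min\{m,\sqrt{mL/r}\}$ for every $r$ (Theorem 2.1).
- For exact equilibria the square-root saving disappears: the average sensor can need order $L$ switches (Theorem 3.2).
- Corresponding bounds hold for steady-state switching rates under a constant step size (Theorem 5.1).

The convergence analysis in [1] does not use the particular ZigBee utility, and we likewise allow all bounded utilities. Our hard games are not of the ZigBee form. Our upper bounds are existence results, and we do not claim an efficient or decentralized implementation.

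*Why not simply count the joint actions in the equilibrium?* This is the subject of the closest earlier work. Every two-action game has a correlated equilibrium supported on $2L+1$ joint actions [3], and an approximate one supported on $O(\delta^{-2}\log L)$ of them [4], [5]. Arieli and Babichenko [6] show that order $\log L$ can be necessary. Balko *et al.* [7] study the dependence on $\delta$, and Soleymani *et al.* [8] treat two players with many actions.

Playing such a support in sequence gives $O(\min\{L,\delta^{-2}\log L\})$ switches per sensor, the best general bound known to us. However, a support of size $N$ by itself certifies only $N-1$ switches in the whole network. By [3], this never amounts to more than two per sensor. We show that the support bound is nevertheless nearly optimal for the busiest sensor, and we improve it quadratically for the average sensor.

Switching has also been studied in online learning. Altschuler and Talwar [9] characterize the tradeoff between regret and a switching budget for one learner facing an unknown loss sequence. That learner would not need to switch if it knew the losses. The cost studied here persists under full knowledge.

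Section II gives the model and the main theorem. Sections III and IV prove the lower and upper bounds, Section V treats constant step sizes, and Section VI concludes. The Appendix proves two standard lemmas.

## II. ACTIVATION SCHEDULES AND SWITCHING LOAD

This section defines the quantity to be bounded. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. Activation Game and Regret

A joint action, or *profile*, is a vector $x\in\{0,1\}^L$, where $x^l=1$ means that sensor $l$ is active. As in [1], a sleeping sensor earns zero. Thus sensor $l$ has utility $x^lg^l(x^{-l})$, where the *gain* $g^l\in[-1,1]$ depends on the other sensors' actions.

Let $F(x)\in[-1,1]^{2L}$ have the entries $(1-x^l)g^l(x^{-l})$ and $-x^lg^l(x^{-l})$, for $l=1,\dots,L$. The regret of a distribution $z$ on profiles is
$$\operatorname{reg}(z)=\max\{0,\ \max_j \mathbf E_zF_j\}.\tag{1}$$
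The correlated equilibria are the distributions with zero regret. They include the mixed Nash equilibria, so every game has a product distribution $\pi$ with $\mathbf E_\pi F\le0$.

Since $|\operatorname{reg}(z)-\operatorname{reg}(z')|\le|z-z'|_1$, our lower bounds also apply when error is measured by $\ell_1$ distance to the equilibrium set. In terms of the sign $\sigma^l=2x^l-1$, the condition $\operatorname{reg}(z)\le\delta$ reads
$$|\mathbf E_zg^l|-\mathbf E_z[\sigma^lg^l]\le2\delta\qquad\text{for all }l.\tag{2}$$

### B. Worst-Case Switching Load

*Definition 2.1:* A *schedule* is a finite sequence of profiles $x_1,\dots,x_T$ with nonnegative weights, not all zero. Its regret is that of the normalized weighted empirical distribution. Its *switch vector* $s$ has entries
$$s^l=\#\{t<T:x_t^l\ne x_{t+1}^l\}.$$
Its *$r$-load* is the mean of the $r$ largest entries of $s$. Let $W_r(L,\delta)$ be the maximum, over games with $L$ sensors, of the least $r$-load of a schedule with regret at most $\delta$.

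The weights may represent holding times or discount factors, so both the plain and the discounted empirical distributions of [1] are covered. Write
$$m=\min\{L,\delta^{-2}\},\qquad \lambda=\ln(2L/\delta),\qquad \Psi_r(u)=\min\{u,\sqrt{uL/r}\}.$$

***Theorem 2.1:*** There is an absolute constant $m_0$ such that, whenever $\delta>0$, $m\ge m_0$ and $1\le r\le L$,
$$\frac{c\,\Psi_r(m)}{\ln^2m}\ \le\ W_r(L,\delta)\ \le\ C\lambda^3\,\Psi_r(m).$$
In each game, a single schedule attains the upper bound for all $r$.

*Interpretation of Theorem 2.1:* Take $L\ge\delta^{-2}$ and ignore logarithms. The choice $r=1$ gives $\delta^{-2}$ switches, and $r=L$ gives $\delta^{-1}$. In the worst case, halving the tolerance doubles the total switching energy but quadruples the drain on the busiest sensor.

## III. LOWER BOUNDS FOR ARBITRARY ACTIVATION RULES

This section proves the following statement, which implies the lower bound in Theorem 2.1.

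***Theorem 3.1:*** Under the assumptions of Theorem 2.1, there are a game and a set $S$ of at least $r$ sensors such that every schedule with regret at most $\delta$ satisfies
$$\frac1{|S|}\sum_{l\in S}s^l\ \ge\ \frac{c\,\Psi_r(m)}{\ln^2m}.$$

The game has *field sensors*, arranged in clusters, and *monitors*. The monitors regret any schedule that shows too few patterns of cluster activity, unless they correlate strongly with the current pattern. Such correlation is in turn made to cause regret among the field sensors.

### A. Two Preliminary Lemmas

The first lemma is a form of Kashin's theorem [10] and is proved in the Appendix.

*Lemma 3.1:* For every integer $M\ge1$ and $K=1000M$, there is a $K\times M$ matrix $f$ with entries $\pm1$ such that
$$|fp|_2\le8\sqrt K\,|p|_2\quad\text{and}\quad|fp|_1\ge K|p|_2/32\qquad\text{for all }p\in\mathbb R^M.$$

The second converts a collective penalty into individual gains. Its starting identity is the usual solution of the Poisson equation on the cube, familiar from Stein's method.

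*Lemma 3.2:* Divide $DG$ sign variables into $D$ clusters of size $G$. Let $h:\{\pm1\}^{DG}\to[0,1]$ be invariant under permutations within each cluster, and let $\bar h$ be its uniform mean. There are functions $\gamma_i(\sigma^{-i})\in[-1,1]$ such that
$$\sum_i\sigma^i\gamma_i(\sigma^{-i})=\frac{\sqrt G}2\,\bigl(\bar h-h(\sigma)\bigr).\tag{3}$$

*Proof:* Extend $h$ multilinearly. Then
$$h(\sigma)-\bar h=\sum_i\sigma^i\int_0^1\partial_ih(t\sigma)\,dt,$$
and $\partial_ih(t\sigma)$ does not depend on $\sigma^i$. So (3) holds with $\gamma_i=-\frac{\sqrt G}2\int_0^1\partial_ih(t\sigma)\,dt$.

To bound $\gamma_i$, fix $t<1$ and let $\omega$ have independent sign entries with mean $t\sigma$. The functions $(\omega^i-t\sigma^i)/\sqrt{1-t^2}$ are orthonormal and centered. The corresponding coefficients of $h$ are $\sqrt{1-t^2}\,\partial_ih(t\sigma)$. Bessel's inequality gives
$$(1-t^2)\sum_i\partial_ih(t\sigma)^2\le\operatorname{Var}h(\omega)\le\tfrac14.$$
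Fix $i$. Changing $\sigma^i$ does not affect $\partial_ih(t\sigma)$, so we may assume that at least $G/2$ members of its cluster have the sign $\sigma^i$. By symmetry these members have equal partial derivatives. Hence $|\partial_ih(t\sigma)|\le(2G(1-t^2))^{-1/2}$. Since $\int_0^1(1-t^2)^{-1/2}dt<2$, we obtain $|\gamma_i|\le1$. ∎

### B. A Network of Field Sensors and Monitors

Fix $D\ge1$ and an odd $G$, and set
$$M=2^D,\qquad K=1000M,\qquad \tau=32/\sqrt M,\qquad j=\lfloor\sqrt G/(16D)\rfloor.$$
There are $D$ clusters of $G$ field sensors, with sign vector $\sigma$, and $K$ monitors, with sign vector $y$. The *pattern* $a(\sigma)\in\{\pm1\}^D$ lists the signs of the cluster sums.

Take $f$ from Lemma 3.1, with rows indexed by monitors and columns by patterns. Define the score and the cutoff
$$\xi=\frac1K\sum_vy^vf_{v,a(\sigma)},\qquad \chi(t)=\min\{1,\max\{0,2-t/\tau\}\}.$$
Let $\xi^{-v}$ be the score with the term of monitor $v$ omitted. Monitor $v$ has gain
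$$g^v=f_{v,a(\sigma)}\,\chi(\xi^{-v}).$$

Call a profile *good* if $\xi\le\tau$ and every cluster sum has absolute value at least $2j+1$. Let $h_y(\sigma)$ be the indicator that $(y,\sigma)$ is not good. For each $y$, the field sensors receive the gains that Lemma 3.2 assigns to $h_y$. All gains lie in $[-1,1]$, and none depends on its owner's action.

*Lemma 3.3:* Suppose $\delta\le M^{-1/2}$ and $\delta D\sqrt G\le1/16$. In every schedule with regret at most $\delta$, the field sensors together switch at least
$$\Bigl(\frac M{2240^2}-1\Bigr)(2j+1)$$
times. Moreover, $2j+1\ge\max\{1,\sqrt G/(16D)\}$.

*Proof:* The last assertion is immediate from the definition of $j$. Let $z$ be the distribution of the schedule.

*1) Good profiles carry half the weight.* Fix $y$. By Lemma 3.1, $|f^{\mathsf T}y/K|_2^2\le64$. So at most $64/\tau^2=M/16$ patterns give a score above $\tau$.

Under uniform $\sigma$, the pattern is uniform because $G$ is odd. A cluster sum takes each value with probability at most $G^{-1/2}$, and only $2j$ odd integers have absolute value below $2j+1$. Hence
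$$\bar h_y\le\frac1{16}+\frac{2jD}{\sqrt G}\le\frac14.$$
By (2), each field sensor has $\mathbf E_z[\sigma^ig^i]\ge-2\delta$. Summing and using (3),
$$z(\text{not good})\le\tfrac14+4\delta D\sqrt G\le\tfrac12.$$

*2) Good profiles show many patterns.* Put
$$p_a=\mathbf E_z\bigl[\chi(\xi)\mathbf 1\{a(\sigma)=a\}\bigr],\qquad \tilde g^v=f_{v,a(\sigma)}\chi(\xi).$$
Then $\mathbf E_z\tilde g^v=(fp)_v$ and $|g^v-\tilde g^v|\le1/(K\tau)$. Thus (2) gives
$$|(fp)_v|\le\mathbf E_z[y^v\tilde g^v]+2\delta+2/(K\tau).$$
The average over $v$ of the first term on the right is $\mathbf E_z[\xi\chi(\xi)]$. This is at most $\tau$, since $t\chi(t)\le\tau$ for all real $t$. By Lemma 3.1,
$$|p|_2\le32\bigl(\tau+2\delta+2/(K\tau)\bigr)\le1120/\sqrt M.$$
Suppose the good profiles of the schedule show $N$ distinct patterns. Since $\chi(\xi)=1$ at good profiles, these patterns have total $p$-mass at least $1/2$. Cauchy–Schwarz gives $N\ge M/2240^2$.

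*3) Changing the pattern is expensive.* Take two good profiles with different patterns. Some cluster sum is at least $2j+1$ in one and at most $-(2j+1)$ in the other, so at least $2j+1$ field sensors differ. Choose one good occurrence of each of the $N$ patterns, and count the switches between successive occurrences. ∎

### C. Proof of Theorem 3.1

Let $M=2^D$ be the largest power of two not exceeding $10^{-7}m$. Take $m_0$ large enough that $M\ge2\cdot2240^2$. Put $J=\lfloor L/(2000M)\rfloor$, so that $J\ge1$ and $L\le4000JM$. Let $G$ be the largest odd integer not exceeding $\max\{1,r/(JD^2)\}$.

Then $D^2G\le4000M$. Since $\delta\le(10^7M)^{-1/2}$, both hypotheses of Lemma 3.3 hold. Also $K+DG\le2000M$, so we can deploy $J$ disjoint copies of the network and give any remaining sensors zero gain. Lemma 3.3 applies to each copy.

Let $S$ consist of all field sensors, padded with other sensors to size $r$ if necessary.

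- If $r<JD^2$, then $G=1$ and $|S|\le JD^2$. The mean number of switches over $S$ is at least $cM/D^2$.
- If $r\ge JD^2$, then $|S|=r$ and $G\ge r/(3JD^2)$. The mean is at least
$$\frac{cJM\sqrt G}{Dr}\ge\frac{cM}{D^2}\sqrt{\frac Jr}\ge\frac c{D^2}\sqrt{\frac{ML}r}.$$

Since $M\ge cm$ and $D\le\log_2m$, the theorem follows. ∎

### D. Exact Correlated Equilibria

***Theorem 3.2:*** For $L\ge4$ and every $r$, $\ L/64\le W_r(L,0)\le2L$.

*Proof:* The upper bound follows from Carathéodory's theorem applied to $\mathbf E_\pi F\in\mathbb R^{2L}$, as in [3].

For the lower bound, choose a power of two $D$ with $2D\le L<4D$. Let $\omega_1,\dots,\omega_D$ be the rows of a Hadamard matrix, so any two differ in $D/2$ places. Use $D$ field sensors with signs $\sigma$, and $D$ monitors with actions $x^v\in\{0,1\}$. Other sensors have zero gain.

Monitor $v$ has gain $2^{-D-1}-\mathbf 1\{\sigma=\omega_v\}$. The field sensors have the gains of Lemma 3.2 for $G=1$ and $h=1-\sum_vx^v\mathbf 1\{\sigma=\omega_v\}$. A correlated equilibrium $z$ then satisfies
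$$2^{-D}\sum_vz(x^v=1)\ \le\ \sum_vz(x^v=1,\sigma=\omega_v)\ \le\ 2^{-D-1}\sum_vz(x^v=1).$$
The first inequality comes from (2) and (3), and the second from $\mathbf E_z[x^vg^v]\ge0$.

Hence the monitors sleep with probability one. Their other equilibrium condition gives $z(\sigma=\omega_v)\ge2^{-D-1}$ for all $v$. The schedule therefore visits every $\omega_v$, which takes at least $(D-1)D/2\ge L^2/64$ switches in total. ∎

## IV. LOW-SWITCHING SCHEDULES BY FOLDING

This section proves the upper bound in Theorem 2.1. Independent samples from a Nash equilibrium $\pi$ have small regret, but consecutive samples may differ in a constant fraction of the sensors. The regret of a batch of samples, however, depends only on $2L$ sums. Fixing these sums removes little entropy from a large batch, and the remaining freedom can be used to move two batches close together.

### A. Splicing and Folding of Random Arrays

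Fix a product distribution $\pi$ on profiles. A *column* is a list of $R$ profiles, and $\pi^R$ is the law of $R$ independent samples. For a law $\nu$ on columns, $\mathrm{KL}(\nu)$ denotes its relative entropy with respect to $\pi^R$. For columns $U,V$, let $d(U,V)\in\mathbb Z^L$ count, for each sensor, the rows in which its actions differ.

An *array* $A$ is a sequence of columns. Its switch vector $s(A)$ is the sum of $d$ over consecutive columns. Entries of an array may also carry weights, which play no part in $d$ or $\mathrm{KL}$. For a random vector $Z$, write $\|Z\|=(\mathbf E|Z|_2^2)^{1/2}$.

The next lemma follows from Marton's coupling [11] and is proved in the Appendix.

*Lemma 4.1:* Any two laws $\nu,\nu'$ on columns have a coupling $(U,U')$ with
$$\|d(U,U')\|^2\le3R\bigl(\mathrm{KL}(\nu)+\mathrm{KL}(\nu')\bigr)+4L.$$

*Lemma 4.2 (Splicing):* Let $B_1,\dots,B_P$ be jointly distributed, finitely valued random arrays with $R$ rows, and let $H\ge L$. Suppose that the law of every column has $\mathrm{KL}\le H$. Let $Y$ be a function of an array, called its *label*, such that each $Y(B_i)$ takes at most $e^H$ values. On an extended probability space there are arrays $B_1',\dots,B_P'$ such that:

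a) $B_i'$ has the same law as $B_i$;

b) $Y(B_i')=Y(B_i)$ almost surely;

c) the last column $U$ of $B_i'$ and the first column $U'$ of $B_{i+1}'$ satisfy $\|d(U,U')\|\le4\sqrt{RH}$.

*Proof:* Condition on all the labels $y_1,\dots,y_P$. Let $\mu_i$ be the law of $B_i$ given only its own label, $Y(B_i)=y_i$. Use Lemma 4.1 to couple the last column under $\mu_i$ with the first column under $\mu_{i+1}$.

Draw $B_1'$ from $\mu_1$. Given $B_i'$, draw the first column of $B'_{i+1}$ from the coupling, conditionally on the last column of $B_i'$. Draw the rest of $B'_{i+1}$ from $\mu_{i+1}$, conditionally on that first column. By induction, $B_i'$ has conditional law $\mu_i$. This proves a) and b).

For any column $V$ of $B_i$, writing $I$ for mutual information,
$$\mathbf E\,\mathrm{KL}\bigl(\operatorname{law}(V\mid Y(B_i))\bigr)=I(V;Y(B_i))+\mathrm{KL}(\operatorname{law}V)\le2H.$$
Averaging Lemma 4.1 over the labels gives $\|d(U,U')\|^2\le12RH+4L\le16RH$. ∎

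***Algorithm 4.1: Fold of Width $b$:*** The input is a random array $A$ with $2R$ rows, whose number of columns is divisible by $b$.

1. Cut $A$ into consecutive blocks of $b$ columns, and cut each block into its upper and lower halves. List the resulting $P$ pieces block by block.
2. Apply Lemma 4.2 to the pieces, with a label that includes the switch vector.
3. Place the new pieces side by side, forming an array $A'$ with $R$ rows and twice as many columns.

*Discussion of Algorithm 4.1:*

*i) Column Laws:* Each column of $A'$ has the law of half a column of $A$. So the largest $\mathrm{KL}$ of a column cannot increase, and columns of independent $\pi$-samples retain that property.

*ii) Switching Cost:* The switch vectors of the pieces are preserved, and their sum is at most $s(A)$ entrywise. The only new switches occur at the junctions. By the triangle inequality,
$$\|s(A')\|\le\|s(A)\|+4P\sqrt{RH}.\tag{4}$$

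*iii) Iteration:* Starting from one column of $T=2^k$ profiles, $k$ folds produce one row of $T$ profiles. This row is the schedule.

### B. Schedules With Equal Holding Times

***Theorem 4.1:*** Let $\pi$ be any product distribution and $F$ any function from $\{0,1\}^L$ to $[-1,1]^{2L}$. Put $\Phi=F-\mathbf E_\pi F$. For each $T=2^k\ge2$ there are profiles $x_1,\dots,x_T$ with
$$\Delta:=\max_{t\le T}\Bigl|\sum_{i\le t}\Phi(x_i)\Bigr|_\infty\le12k\sqrt{T\ln(4LT)},\qquad|s|_2\le28k\sqrt{LT\ln(5T)}.$$

*Interpretation of Theorem 4.1:* Up to logarithms, the sequence has the accuracy guaranteed by $T$ independent samples, but the average sensor switches only $\sqrt T$ times.

*Proof:* Let $A_0$ be one column with law $\pi^T$. For $j=0,\dots,k-1$, obtain $A_{j+1}$ from $A_j$ by a fold of width $b=2^{\lfloor j/2\rfloor}$. In this fold,
$$R=T2^{-j-1},\qquad P=2^{1+\lceil j/2\rceil}\le2^{(j+3)/2}\le2\sqrt T.$$
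Label a piece by its switch vector and by the entrywise integer part of the sum of $\Phi$ over the piece. There are at most $(5T)^{3L}$ labels, so we may take $H=3L\ln(5T)$. By (4), each fold adds at most $8\sqrt{TH}$, and therefore
$$\|s(A_k)\|\le8k\sqrt{TH}.\tag{5}$$

Let $\Delta(A)$ be the largest sup norm of the sum of $\Phi$ over an initial segment of the columns of $A$. An initial segment of $A_{j+1}$ consists of the replacements for an initial run of whole blocks of $A_j$, followed by at most $2b$ further columns. Replacing a piece changes each entry of its sum by less than one. Hence
$$\Delta(A_{j+1})\le\Delta(A_j)+P+2b\,\Gamma,$$
where $\Gamma$ is the largest sup norm of the sum of $\Phi$ over one column of $A_{j+1}$.

Each column has law $\pi^R$. By Hoeffding's lemma, $\Gamma$ is a maximum of at most $4LT$ centered sub-Gaussian variables with variance parameter $R$. Whatever their dependence, $\mathbf E\Gamma\le\sqrt{2R\ln(4LT)}$. Thus each fold increases $\mathbf E\Delta$ by at most $4\sqrt{T\ln(4LT)}$.

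Similarly $\mathbf E\Delta(A_0)\le\sqrt{2T\ln(4L)}$, so
$$\mathbf E\Delta(A_k)\le6k\sqrt{T\ln(4LT)}.\tag{6}$$
By Markov's inequality, $|s(A_k)|_2$ exceeds twice the bound (5) with probability at most $1/4$. Likewise $\Delta(A_k)$ exceeds twice the bound (6) with probability at most $1/2$. Some realization avoids both events. ∎

### C. Schedules for Very Small Regret

When $\delta^{-2}$ exceeds $L$, unequal holding times give a better bound.

***Theorem 4.2:*** For $0<\delta\le1/2$, every game has a schedule of at most $4L$ profiles with regret at most $\delta$ and $|s|_2\le CL\sqrt\lambda$.

*Proof:* Let $\pi$ be a Nash equilibrium, and choose $T=2^k$ with $2L<T\le4L$. Call a column $(x_1,\dots,x_T)$ *feasible* if some convex combination of the $F(x_t)$ has all entries at most $\delta/2$.

Put $N=\max\{T,\lceil8\delta^{-2}\ln(4L)\rceil\}$. By Hoeffding's inequality and a union bound, $N$ independent samples from $\pi$ have regret at most $\delta/2$ with probability at least $1/2$. In that event, Carathéodory's theorem shows that some $T$ of them are feasible. A union bound over subsets gives
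$$\pi^T(\text{feasible})\ge1/(2N^T).$$

Let $A_0$ have law $\pi^T$ conditioned on feasibility. Its $\mathrm{KL}$ is at most $\ln(2N^T)\le CL\lambda$. For each realization, fix weights $w$ that witness feasibility, scaled to have sum $\Lambda=8k/\delta$.

Fold $k$ times, always using a single block, so that $P=2$. Label a piece by its switch vector and by the integer parts of $\sum w$ and $\sum wF$ over the piece. Each fold changes the total weight, and each entry of the total $\sum wF$, by less than two. The total weight therefore stays below $\Lambda+2k$, and the number of labels is at most
$$(T+1)^L(2\Lambda+4k+2)^{2L+1}\le e^{CL\lambda}.$$
So every fold is valid with $H=CL\lambda$. By (4),
$$\|s(A_k)\|\le\sum_{j<k}8\sqrt{TH2^{-j-1}}\le CL\sqrt\lambda.$$
Every realization of $A_k$ has regret at most $(\Lambda\delta/2+2k)/(\Lambda-2k)\le\delta$. Choose one with $|s|_2\le\|s(A_k)\|$. ∎

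### D. Proof of Theorem 2.1

The lower bound follows from Theorem 3.1. For the upper bound, note that the $r$-load is at most $\min\{|s|_\infty,|s|_2/\sqrt r\}$. If $m=L$, apply Theorem 4.2.

Otherwise apply Theorem 4.1 to a Nash equilibrium, with $T$ the least power of two above $C_0\lambda^3\delta^{-2}$. Both $k$ and $\ln(5LT)$ are at most $C(\lambda+\ln C_0)$. So for a large enough absolute constant $C_0$, and for all $L$ and $\delta\le1/2$,
$$\Delta\le\delta T/4,\qquad|s|_\infty\le T\le C\lambda^3\delta^{-2},\qquad|s|_2\le C\lambda^3\sqrt L/\delta.\tag{7}$$
With equal weights the regret is at most $\Delta/T\le\delta$, and the $r$-load is at most $C\lambda^3\Psi_r(\delta^{-2})$ for every $r$. ∎

## V. SWITCHING RATES OF CONSTANT STEP SIZE ALGORITHMS

We now return to the discounted network performance of [1], with the targets held fixed. For a random sequence of profiles $X_n$, a step size $\varepsilon\in(0,1)$ and any initial distribution $z_0$, put
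$$z_n=(1-\varepsilon)z_{n-1}+\varepsilon e_{X_n},$$
where $e_x$ is the point mass at $x$. The *switching rate* of a set $S$ of sensors is
$$\alpha(S)=\liminf_{N\to\infty}\frac1{N|S|}\sum_{n\le N}\sum_{l\in S}\mathbf P(X_n^l\ne X_{n+1}^l).$$

***Theorem 5.1:*** Let $\delta>0$ be below a sufficiently small absolute constant.

1) If $L\ge\delta^{-2}$ and $1\le r\le L$, there are a game and a set $S$ with $|S|\ge r$ such that, for every $\varepsilon$, every sequence with $\limsup_n\mathbf E\operatorname{reg}(z_n)^2\le\delta^2$ satisfies
$$\alpha(S)\ge c\,\varepsilon\,\Psi_r(\delta^{-2})/\ln^3(1/\delta).$$

2) If $\varepsilon\le c\,\delta^2/\lambda^3$, every game has a deterministic periodic sequence with $\operatorname{reg}(z_n)\le\delta+(1-\varepsilon)^n$ for all $n$, and
$$\alpha(S)\le C\lambda^3\varepsilon\,\Psi_r(\delta^{-2})\qquad\text{whenever }|S|\ge r.$$

*Interpretation of Theorem 5.1:* Constant step size adaptive filters are usually expected to have mean square error of order $\varepsilon$. Put $\delta^2=\beta\varepsilon$ with $\beta$ fixed, and take $r=1$. In a suitable network of order $1/\varepsilon$ sensors, Part 1 forces some sensor to switch at a rate of order at least $1/\ln^3(1/\varepsilon)$.

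Regret matching with exact utilities and fixed inertia switches with probability proportional to its regret. At this accuracy its rate would be only $O(\sqrt\varepsilon)$. Hence it admits no $O(\varepsilon)$ mean square regret bound that is uniform over games of all sizes. The same holds for any rule whose switching probabilities are bounded by a fixed multiple of the regret. This does not contradict bounds whose constants depend on the game.

Part 2 shows that the obstruction concerns a minority of the sensors. Up to logarithms, mean square regret $\varepsilon$ is attainable with only a fraction $\sqrt\varepsilon$ of the network switching per period, on average.

*Proof:* For Part 1, take the game and set of Theorem 3.1 with tolerance $4\delta$, and let $N=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$. The last $N$ profiles at time $n$, with their discount weights, form a schedule. Its distribution is within $\ell_1$ distance $2(1-\varepsilon)^N\le2\delta$ of $z_n$.

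For large $n$, Markov's inequality gives $\operatorname{reg}(z_n)\le2\delta$ with probability at least $1/2$. In that event the schedule has regret at most $4\delta$. So each sufficiently late window of length $N$ contains, in expectation, at least $c\Psi_r(\delta^{-2})/\ln^2(1/\delta)$ switches per sensor of $S$. Summing over disjoint windows proves Part 1.

For Part 2, take the sequence satisfying (7). The assumption on $\varepsilon$ ensures that $\kappa=\lfloor1/(\varepsilon T)\rfloor\ge1$. Hold each profile for $\kappa$ periods, and repeat the cycle. A cycle lasts $\kappa T\ge1/(2\varepsilon)$ periods and contains at most $s^l+1$ switches of sensor $l$. This gives the bound on $\alpha(S)$.

Partial sums of $\Phi$ within a cycle have sup norm at most $\kappa\Delta$. Hence a sum over any $t$ consecutive periods has sup norm at most $(t/T+3\kappa)\Delta$. Summation by parts gives
$$\sum_{i=0}^{n-1}\varepsilon(1-\varepsilon)^i\Phi(X_{n-i})=\sum_{t=1}^n\eta_t\sum_{i=0}^{t-1}\Phi(X_{n-i}),$$
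with $\eta_t\ge0$, $\sum_t\eta_t=\varepsilon$ and $\sum_tt\eta_t\le1$. The sup norm of this sum is at most $(1/T+3\kappa\varepsilon)\Delta\le4\Delta/T\le\delta$. Finally, $\mathbf E_\pi F\le0$, and $z_0$ contributes at most $(1-\varepsilon)^n$ to the regret. ∎

## VI. CONCLUSION

Up to logarithmic factors, we have found the worst-case number of mode changes needed to realize an approximate correlated equilibrium of a bounded activation game. The known support bound cannot be substantially improved for the busiest sensor, while the average sensor needs only its square root. We leave open whether a decentralized learning rule can attain the square-root bound. We also leave open what the worst case is when each gain decreases with the activity of the other sensors.

## APPENDIX: PROOFS OF THE STANDARD LEMMAS

*Proof of Lemma 3.1:* Choose the entries of $f$ independently and uniformly. The unit sphere of $\mathbb R^N$ has a $\theta$-net with at most $(1+2/\theta)^N$ points.

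For unit vectors $u,p$, Hoeffding's inequality gives $\mathbf P(u^{\mathsf T}fp>4\sqrt K)\le e^{-8K}$. The operator norm of $f$ is at most twice the maximum of $u^{\mathsf T}fp$ over a pair of $1/4$-nets. So it exceeds $8\sqrt K$ with probability at most $9^{K+M}e^{-8K}<1/4$.

For a unit vector $p$, each $(fp)_v$ has second moment one and fourth moment at most three. The Paley–Zygmund inequality gives $\mathbf P(|(fp)_v|\ge1/2)\ge3/16$. By Hoeffding's inequality, at least $K/8$ rows have this property, except with probability $e^{-K/128}$. Thus $|fp|_1\ge K/16$ throughout a $1/256$-net, except with probability at most $513^Me^{-K/128}<1/4$.

Choose $f$ outside both exceptional events. Moving from a unit vector to its nearest net point changes $|fp|_1$ by at most $\sqrt K\cdot8\sqrt K/256=K/32$. The lemma follows. ∎

*Proof of Lemma 4.1:* We first couple $U\sim\nu$ with $V\sim\pi^R$. Generate their $RL$ bits in order, maximally coupling the conditional law of the next bit of $U$ with the law of the next bit of $V$. Let $q_i$ be the conditional probability of a disagreement at bit $i$. Pinsker's inequality and the chain rule give
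$$\mathbf E\sum_iq_i^2\le\mathrm{KL}(\nu)/2.$$

Let $Q_l$ be the sum of $q_i$ over the $R$ bits of sensor $l$. Then $d_l(U,V)-Q_l$ is a sum of martingale differences, with second moment at most $\mathbf EQ_l$. Hence
$$\mathbf E\,d_l(U,V)^2\le2\,\mathbf EQ_l^2+2\,\mathbf EQ_l\le3\,\mathbf EQ_l^2+1.$$
By Cauchy–Schwarz, $\sum_lQ_l^2\le R\sum_iq_i^2$. Therefore $\|d(U,V)\|^2\le\frac32R\,\mathrm{KL}(\nu)+L$.

Couple $U'\sim\nu'$ with $V$ in the same way, taking $U$ and $U'$ conditionally independent given $V$. The entrywise bound $d(U,U')\le d(U,V)+d(V,U')$ completes the proof. ∎
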